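# ORDER REPRESENTATION OF COMPACT SET OPTIMIZATION PROBLEMS USING CONVEX IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a set-valued optimization problem with a Hausdorff continuous compact-valued objective and a compact feasible set of covering dimension $n$, whose values are compared by an improvement set $E$. If $0\notin\operatorname{cl}\operatorname{conv}E$, we prove that its dominance relation is exactly that of a continuous vector problem with $4n+3$ objectives and a convex improvement set. The number $4n+3$ is optimal for this class. For Kuroiwa's $l$-minimality, $4n+7$ objectives suffice. If $E+E\subseteq E+\varepsilon e$, with $\varepsilon>0$ and $e$ interior to the ordering cone, there is an exact finite dimensional representation by a convex cone. For $\varepsilon$-solutions of 1-Lipschitz problems on $[0,1]^n$ with values in $[0,1]^m$, $m\ge2$, ordered componentwise, the worst-case number of objectives needed with a cone has exact order $\varepsilon^{-\min\{n,m-1\}}$.

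**Keywords:** Set-valued Optimization, Improvement Set, Order Representation, Covering Dimension.

**MSC:** 49J53, 90C29, 52A20, 54F45.

## 1. INTRODUCTION

Set-valued optimization problems arise whenever a decision has a whole set of outcomes, as happens in economics and in optimization under uncertainty [16]. The problem studied here is

$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M,$$

where $X$ and $Y$ are real normed spaces, $M\subseteq X$ and $F:X\rightrightarrows Y$. The space $Y\ne\{0\}$ is ordered by a closed convex pointed cone $K$ with nonempty interior. Under the vector criterion one looks for a minimal point of $F(M)$. Under the set criterion of Kuroiwa [17] the values are compared as sets, and $x$ is at least as good as $z$ if $F(z)\subseteq F(x)+K$.

For vector problems, Chicco et al. [3] replaced the cone by an improvement set $E$. This covers approximate solutions as well as preferences which are not transitive. Scalarization and stability in this setting are studied in [9, 18]. Dhingra and Lalitha [4] joined the two ideas in the notion of an $E$-$l$-minimal solution, based on the inclusion $F(z)\subseteq F(x)+E$. They proved existence theorems and lower convergence under perturbations of the feasible set. They also noted that their notion includes weak $l$-minimality but not $l$-minimality. Their framework contains that of [3], and we ask about the opposite direction. Is a set problem already a finite dimensional vector problem with a convex improvement set?

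The passage from set problems to vector problems is known as vectorization. Jahn [12] described the relations between convex sets by infinitely many scalar objectives, and Karaman et al. [14] used Gerstewitz functions for nonconvex sets. Eichfelder and Gerlach [5] reduced special classes, such as box-valued and ball-valued problems, to finite dimensional vector problems. Eichfelder, Quintana and Rocktäschel [7] introduced multiobjective problems with additional variables whose solutions approximate those of (P). Such schemes recover the weakly minimal solutions exactly in certain cases, including finite feasible sets, polytope values and convex graphs [6, 7].

In the present work we preserve the whole dominance relation, without error and without additional variables. We look for a continuous map $f:M\to\mathbb R^d$ and a convex improvement set $D$ such that $x$ dominates $z$ if and only if $f(z)-f(x)\in D$. The two problems then have the same solutions on every subset of $M$. Let $M$ be compact of covering dimension $n$, and let $F$ be compact-valued and Hausdorff continuous. We prove the following.

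1. If $0\notin\operatorname{cl}\operatorname{conv}E$, then $d=4n+3$ suffices, whatever the dimension of $Y$ and the shape of the values. No smaller number works for all such problems (Theorems 3.1 and 3.2).
2. The number $d=4n+7$ suffices for $l$-minimality, for every $E\subseteq K\setminus\{0\}$, and for every $E$ on which some continuous linear functional is positive (Theorem 3.3). The last two are the conditions on $E$ in the existence theorems of [4].
3. If $E+E\subseteq E+\varepsilon e$ with $\varepsilon>0$ and $e\in\operatorname{int}K$, then for some finite $d$ the set $D\cup\{0\}$ can be a convex pointed cone. Thus $E$-$l$-minimality becomes ordinary efficiency (Theorem 4.1).
4. For $\varepsilon$-solutions of 1-Lipschitz problems on $[0,1]^n$ with values in $[0,1]^m$, where $K=\mathbb R^m_+$ and $m\ge2$, a cone needs on the order of $\varepsilon^{-\min\{n,m-1\}}$ objectives in the worst case, and this order is attained. The lower bound holds for every convex $D$ with $D+D\subseteq D$ (Theorem 4.2). Without this transitivity requirement, $2n+3$ objectives suffice.

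These are representation theorems. The set $D$ is built from the data, and we do not claim that it is easy to compute with.

Several ideas in the proofs come from geometry. Naszódi and Taschuk [21] used sums of points in convex position to show that translates of one convex body in $\mathbb R^3$ can shatter arbitrarily large sets. This is the closest precursor of Theorem 3.1 known to us. Sanyal [22] applied van Kampen type obstructions to vertices of Minkowski sums, and Lemma 3.1 is an obstruction of the same kind. Adapting the convex body of the target space to the data is familiar from Finsler embeddings [2]. Our polynomials are related to those of moment theory [15] and of neighborly embeddings [13]. Sign rank [1] is an established tool for lower bounds on embedding dimensions, used for instance in [8] for acyclic graphs.

Section 2 contains the definitions and a separation lemma. Section 3 treats convex improvement sets, Section 4 treats convex cones, and Section 5 lists some remaining questions.

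## 2. PRELIMINARIES

We fix $e\in\operatorname{int}K$. The following assumption is in force for every problem considered.

**(A)** The set $M$ is nonempty and compact, and on $M$ the map $F$ has nonempty compact values and is continuous for the Hausdorff metric.

Under (A) the set $F(M)$ is compact. We write $\dim M$ for the covering dimension of $M$ and $|\cdot|$ for the Euclidean norm. For a scalar or vector function $p$ on $M$ we put
$$\Delta p(x,z):=p(z)-p(x).$$

A nonempty set $E\subseteq Y$ is an improvement set if $E+K=E$ and $0\notin E$ [3]. Let $S$ be an improvement set or the cone $K$. We write $A\le^l_S B$ if $B\subseteq A+S$, and define the dominance relation of (P) on $M$ by
$$x\prec z\iff F(x)\le^l_S F(z)\ \text{ and }\ F(z)\not\le^l_S F(x).$$
A point $\bar x$ of a set $\Omega\subseteq M$ is minimal in $\Omega$ if no $x\in\Omega$ satisfies $x\prec\bar x$. For $S=E$ these points are the $E$-$l$-minimal solutions of [4], and for $S=K$ they are the $l$-minimal solutions. Unless stated otherwise, $S=E$.

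If $E$ is closed, then $\{(x,z):F(x)\le^l_E F(z)\}$ is closed. Indeed, let $(x_k,z_k)\to(x,z)$ with $F(x_k)\le^l_EF(z_k)$. Each $y\in F(z)$ is a limit of points $y_k+v_k$ with $y_k\in F(x_k)$ and $v_k\in E$. A subsequence of $\{y_k\}$ converges to a point of $F(x)$, so $y\in F(x)+E$.

**Definition 2.1.** Let $\prec$ be an irreflexive relation on $M$. A *representation of $\prec$ with $d$ objectives* consists of a continuous map $f:M\to\mathbb R^d$ and an improvement set $D\subseteq\mathbb R^d$, with respect to $\mathbb R^d_+$, such that
$$x\prec z\iff f(z)-f(x)\in D\qquad(x,z\in M).\tag{1}$$
It is *convex* if $D$ is convex, and *conic* if $D\cup\{0\}$ is a convex pointed cone.

**Remark 2.1.** Condition (1) holds if and only if, for every $\Omega\subseteq M$, the minimal points of $\Omega$ are the $D$-optimal solutions of $f$ on $\Omega$, that is, the points $\bar x\in\Omega$ with
$$(f(\Omega)-f(\bar x))\cap(-D)=\emptyset.$$
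For the "if" part, take two-point sets $\Omega$. In particular, a representation preserves the solution sets of all perturbed problems with feasible sets in $M$, and hence their Painlevé-Kuratowski limits.

We use three known results.

**(F1)** (Menger-Nöbeling theorem [11, Chapter V].) If $M$ is a compact metric space with $\dim M\le n$, then the injective maps are uniformly dense among the continuous maps $M\to\mathbb R^{2n+1}$.

**(F2)** (Sarkaria's theorem [20, Chapter 5].) Suppose that a simplicial complex has $\nu$ vertices, and that its minimal non-faces can be colored with $\chi$ colors so that any two of the same color intersect. Then the complex has no continuous injection into $\mathbb R^{\nu-\chi-2}$.

**(F3)** (Alon, Frankl and Rödl [1].) There is $c_0>0$ with the following property. For every $N$ there is an $N\times N$ matrix $(\theta_{ik})$ with entries $\pm1$ such that every real matrix with this sign pattern has rank at least $c_0N$.

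All our representations come from the next lemma.

**Lemma 2.1.** *Let $\prec$ be an irreflexive relation on $M$ and let $g:M\to\mathbb R^d$ be continuous. Let $\Pi$ be a bounded subset of a hyperplane of $\mathbb R^d$ which does not contain $0$. Suppose that to each pair with $a\not\prec b$ there is assigned a function $p=\langle\pi,g\rangle+\text{const}$, where $\pi\in\Pi$.*

(a) *If each of these functions satisfies*
$$\Delta p(x,z)>\Delta p(a,b)\quad\text{whenever }x\prec z,\tag{2}$$
*then $\prec$ has a convex representation with $d$ objectives.*

(b) *If each of them satisfies*
$$\Delta p(x,z)>0\ge\Delta p(a,b)\quad\text{whenever }x\prec z,\tag{3}$$
*then $\prec$ has a conic representation with $d$ objectives.*

*If $\prec$ has a closed graph, then $D$ in* (a) *and $D\cup\{0\}$ in* (b) *can be taken closed.*

*Proof.* If $\prec$ is empty, take $f=0$, with $D=(1,\dots,1)+\mathbb R^d_+$ in (a) and $D=\mathbb R^d_+\setminus\{0\}$ in (b).

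Otherwise choose a simplex in the hyperplane, with vertices $\pi_1,\dots,\pi_d$, whose relative interior contains $\Pi$. Put $f_i=\langle\pi_i,g\rangle$. Every assigned function then has the form $\langle\lambda,f\rangle+\text{const}$ with $\lambda\in\operatorname{int}\mathbb R^d_+$. Let $G=\{\Delta f(x,z):x\prec z\}$.

(a) Put $D=\operatorname{conv}G+\mathbb R^d_+$. If $a\not\prec b$, then (2) gives $\langle\lambda,y\rangle>\langle\lambda,\Delta f(a,b)\rangle$ for all $y\in D$. Hence $\Delta f(a,b)\notin D$, which proves (1). Taking $a=b$ gives $0\notin D$.

(b) Let $G'$ be the convex hull of $G$ and the standard unit vectors, and put $D=\{ty:t>0,\ y\in G'\}$. If $a\not\prec b$, then by (3) the functional $\langle\lambda,\cdot\rangle$ is positive on $D$ and nonpositive at $\Delta f(a,b)$. Thus (1) holds, $0\notin D$, and $D\cup\{0\}$ is a convex pointed cone containing $\mathbb R^d_+$.

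If the graph is closed, then $\operatorname{conv}G$ and $G'$ are compact, and in (b) we have $0\notin G'$. This gives the last assertion. □

## 3. REPRESENTATION BY CONVEX IMPROVEMENT SETS

We begin with improvement sets which can be strongly separated from the origin. They include $\varepsilon e+K$, $\varepsilon e+\operatorname{int}K$ and $\varepsilon e+(K\setminus\{0\})$ for $\varepsilon>0$. They need not be convex, and $\le^l_E$ need not be transitive.

**Theorem 3.1.** *Let* (A) *hold and let $E$ be an improvement set with $0\notin\operatorname{cl}\operatorname{conv}E$. If $\dim M\le n$, then $\prec$ has a convex representation with $4n+3$ objectives. If $M\subseteq\mathbb R^n$, it has one with $2n+3$ objectives. If $E$ is closed, then $D$ can be taken closed.*

*Proof.* Choose $y^*\in Y^*$ with $\langle y^*,v\rangle\ge3$ for all $v\in E$. The function $u(x)=\min\langle y^*,F(x)\rangle$ is continuous, and $F(x)\le^l_EF(z)$ implies $\Delta u(x,z)\ge3$. Hence $x\prec z$ is equivalent to $F(x)\le^l_EF(z)$. In particular, $\prec$ has a closed graph when $E$ is closed.

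There is a continuous injection $w:M\to\mathbb R^N$ with $|w_i-u|\le1$ for all $i$. If $\dim M\le n$, this follows from (F1) with $N=2n+1$. If $M\subseteq\mathbb R^n$, take $N=n+1$ and $w=(u,u+\delta x_1,\dots,u+\delta x_n)$ with a small $\delta>0$. In both cases
$$\Delta w_i(x,z)\ge1\quad\text{for all $i$ whenever }x\prec z.\tag{4}$$
We apply Lemma 2.1(a) to
$$g=\Big(w_1,\dots,w_N,\ w_1^2,\dots,w_N^2,\ \tfrac13\sum_{i=1}^Nw_i^3\Big):M\to\mathbb R^{2N+1}.$$

Let $a\not\prec b$. Suppose first that $\Delta w_i(a,b)\le0$ for some $i$. Take $p=g_{2N+1}+\Lambda w_i$, where $\Lambda$ is a fixed number larger than the oscillation of $g_{2N+1}$ on $M$. By (4), $x\prec z$ implies $\Delta p(x,z)\ge\Lambda>\Delta p(a,b)$.

Suppose next that $w_i(a)<w_i(b)$ for all $i$. Take
$$p(x)=\sum_{i=1}^N\int_0^{w_i(x)}(s-w_i(a))(s-w_i(b))\,ds.$$
If $x\prec z$, then $w_i(x)<w_i(z)$, and the $i$th term of $\Delta p(x,z)$ is an integral over $[w_i(x),w_i(z)]$. The integrand is negative between $w_i(a)$ and $w_i(b)$ and positive outside $[w_i(a),w_i(b)]$. Among all compact intervals, $[w_i(a),w_i(b)]$ is therefore the only one giving the least integral. Since $(x,z)\ne(a,b)$ and $w$ is injective, the two intervals differ for some $i$. This proves (2).

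In both cases the coefficient of $g_{2N+1}$ in $p$ is $1$, and the other coefficients are bounded independently of $(a,b)$. Lemma 2.1 gives a representation with $2N+1$ objectives. □

**Remark 3.1.** Under the assumption of Theorem 3.1 on $E$, every problem with a finite feasible set has a convex representation with three objectives.

We now show that $4n+3$ is optimal. We use two simplicial complexes, each with $N+2$ vertices:

- the $n$-skeleton of the $(2n+2)$-simplex, where $n\ge0$ and $N=2n+1$;
- the boundary of the $n$-simplex together with one isolated vertex, where $n\ge1$ and $N=n$.

Both have dimension at most $N-1$, and in both any two minimal non-faces intersect. In the first complex these non-faces contain $n+2$ of the $2n+3$ vertices. In the second they are the vertex set of the simplex and the pairs containing the isolated vertex.

**Lemma 3.1.** *Let $P$ be one of these complexes, let $g,h:P\to\mathbb R^{2N}$ be continuous, and put $\gamma(x,z)=h(z)-g(x)$. Then for some $(x,z)\in P\times P$,*
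$$\gamma(x,z)\in\operatorname{conv}\{\gamma(x',z'):(x',z')\ne(x,z)\}.$$

*Proof.* Suppose not. Then $g$ and $h$ are injective, and each $\gamma(x,z)$ is an extreme point of $\operatorname{conv}\gamma(P\times P)$. Write the points of the join $P*P$ as $(x,z,t)$ with $t\in[0,1]$, where $z$ is ignored at $t=0$ and $x$ is ignored at $t=1$. Define the continuous map
$$\Phi(x,z,t)=\big(th(z)-(1-t)g(x),\ t\big)\in\mathbb R^{2N+1}.$$

We claim that $\Phi$ is injective. If $\Phi(x,z,t)=\Phi(x',z',t)$, then
$$(1-t)(g(x)-g(x'))=t(h(z)-h(z')).$$
For $t=0$ or $t=1$ the two points of the join coincide. For $0<t<1$, either they coincide, or $x\ne x'$ and $z\ne z'$. The latter case gives $\gamma(x,z)=(1-t)\gamma(x',z)+t\gamma(x,z')$, contrary to our supposition.

Let $Q$ be the convex hull of the image of $\Phi$. Given $(x,z)$, choose $\lambda\ne0$ such that $\langle\lambda,\gamma\rangle$ is maximal at $(x,z)$. Then $x$ minimizes $\langle\lambda,g\rangle$ and $z$ maximizes $\langle\lambda,h\rangle$. The nonconstant affine function
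$$(y,t)\mapsto\langle\lambda,y\rangle+(1-t)\langle\lambda,g(x)\rangle-t\langle\lambda,h(z)\rangle$$
is therefore nonpositive on $Q$, and it vanishes at $\Phi(x,z,t)$ for every $t$. Hence $\Phi$ embeds $P*P$ in the boundary of $Q$.

If $Q$ has empty interior, it lies in a hyperplane. Otherwise its boundary is a $2N$-sphere, and $\Phi$ misses a point of this sphere because $\dim(P*P)\le2N-1$. In either case $P*P$ embeds in $\mathbb R^{2N}$.

However, $P*P$ has $2N+4$ vertices, and its minimal non-faces are those of the two factors. Coloring them by the factor, we contradict (F2). □

The pair in Lemma 3.1 depends on the maps. A category argument yields one problem which excludes all maps at once.

**Theorem 3.2.** *Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $e=(1,1)$ and $E=e+(K\setminus\{0\})$.*

(a) *For every $n\ge0$ there is a problem satisfying* (A), *with $\dim M=n$, for which* (1) *fails for every continuous $f:M\to\mathbb R^d$ and every convex $D\subseteq\mathbb R^d$ when $d\le4n+2$.*

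(b) *For every $n\ge1$ there is a problem satisfying* (A), *with $M\subseteq\mathbb R^n$, for which the same is true when $d\le2n$.*

*Proof.* Let $P$ be the first complex in case (a) and the second in case (b). Let $T$ be the Cantor set and put $M=P\times T\times\{0,1\}$. In case (a) this is an $n$-dimensional compact subset of a Euclidean space. In case (b) it embeds in $\mathbb R^n$ as a Cantor family of concentric spheres, together with a Cantor set inside the smallest sphere.

Let $\mathcal B$ be a countable family of nonempty closed subsets of $P$ which contains a neighborhood base at every point. Since $T$ has no isolated points, we can choose $A_k,B_k\in\mathcal B$ and pairwise distinct $c_k\in T$, $k\ge1$, such that
$$\{c_k:(A_k,B_k)=(A,B)\}\ \text{ is dense in $T$ for all }A,B\in\mathcal B.\tag{5}$$
Let $\alpha_k,\beta_k:P\times T\to[0,1]$ be continuous functions with zero sets $A_k\times\{c_k\}$ and $B_k\times\{c_k\}$, respectively. For $|\tau|\le1$ put
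$$y_k(\tau)=2^{-k}\big(-1+\tau/8,\ 1+\tau/8\big).$$
Points $y_k(\tau)$ with different indices $k$ are incomparable with respect to $K$. All of them are incomparable with $(0,0)$ and $(0,-1)$. Define
$$F(x,c,0)=\{(0,0),(0,-1)\}\cup\{y_k(-\alpha_k(x,c)):k\ge1\},$$
$$F(z,c,1)=e+\big(\{(0,0)\}\cup\{y_k(\beta_k(z,c)):k\ge1\}\big).$$
Since $y_k(\tau)\to0$ uniformly in $\tau$, assumption (A) holds.

The set $F(x,c,0)+(K\setminus\{0\})$ contains $(0,0)$. It contains $y_k(\beta_k(z,c))$ if and only if $\alpha_k(x,c)+\beta_k(z,c)>0$. As in Theorem 3.1, $\prec$ coincides with the relation given by $\le^l_E$. Since the points $c_k$ are distinct, we obtain
$$(x,c_k,0)\prec(z,c_k,1)\iff(x,z)\notin A_k\times B_k.\tag{6}$$

Suppose that (1) holds with $f$ continuous, $D$ convex and $d\le2N$. Adding zero coordinates, we may assume $d=2N$. Put
$$\gamma_c(x,z)=f(z,c,1)-f(x,c,0).$$
For $A,B\in\mathcal B$ and $j\ge1$, let $T(A,B,j)$ be the set of $c\in T$ with the following property: some value of $\gamma_c$ on $A\times B$ is a convex combination of $2N+1$ values of $\gamma_c$ taken at points whose distance from $A\times B$ is at least $1/j$.

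These sets are closed by compactness. They cover $T$ by Lemma 3.1 and Carathéodory's theorem. By Baire's theorem some $T(A,B,j)$ has an interior point, and by (5) it contains a point $c_k$ with $(A_k,B_k)=(A,B)$. By (1) and (6), a point outside $D$ is then a convex combination of points of $D$. This is a contradiction. □

The next theorem covers exact solutions, including the $l$-minimal solutions, at the cost of at most four more objectives.

**Theorem 3.3.** *Let* (A) *hold, and let $\prec$ be defined by a set $S$ satisfying one of the following conditions:*

(i) *$S=K$;*

(ii) *$S$ is an improvement set contained in $K\setminus\{0\}$;*

(iii) *$S$ is an improvement set on which some $y^*\in Y^*$ is positive.*

*Then $\prec$ has a convex representation with $4n+7$ objectives if $\dim M\le n$, and with $2n+5$ objectives if $M\subseteq\mathbb R^n$.*

*Proof.* We first find a continuous function $u$ with $\Delta u(x,z)>0$ whenever $x\prec z$. In case (iii) take $u(x)=\min\langle y^*,F(x)\rangle$.

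In cases (i) and (ii), $x\prec z$ implies that $F(z)+K\subseteq F(x)+K$ and that some point of $F(x)$ lies outside the closed set $F(z)+K$. In case (ii) any minimal point of the compact set $F(x)$ will do, and such a point exists [19]. We may therefore take
$$u(x)=\sum_{k\ge1}2^{-k}\operatorname{dist}(y_k,F(x)+K),$$
where $\{y_k\}$ is dense in $F(M)$.

Let $w:M\to\mathbb R^N$ be a continuous injection, with $N=2n+1$ or $N=n$, respectively. We apply Lemma 2.1(a) to
$$g=(u,\ u^2,\ u^3,\ w,\ uw,\ |w|^2,\ u|w|^2):M\to\mathbb R^{2N+5}.$$
Let $a\not\prec b$. If $\Delta u(a,b)\le0$, then $p=u^3/3$ satisfies (2). Otherwise put
$$r=\frac{\Delta u(a,b)}2,\quad h=\frac{\Delta w(a,b)}2,\quad t=u-\frac{u(a)+u(b)}2,\quad v=w-\frac{w(a)+w(b)}2.\tag{7}$$
The map $(t,v)$ takes the value $(r,h)$ only at $b$, and the value $(-r,-h)$ only at $a$. With $q(s)=s^3/3-r^2s$ and $0<\delta\le1$, define
$$p=q(t)+\delta\big[t(|v|^2-|h|^2)-2r\langle v,h\rangle\big].$$
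Where $t>0$, direct expansion gives
$$p-p(b)=(t-r)^2\Big(\frac{t+2r}3-\frac{\delta|h|^2}t\Big)+\delta t\Big|v-\frac rt\,h\Big|^2.$$
Assume $\delta|h|^2\le r^2/4$. Then $p\ge p(b)$ on $\{t\ge r/2\}$, with equality only at $b$. Since $p$ is odd in $(t,v)$, we also have $p\le p(a)$ on $\{t\le-r/2\}$, with equality only at $a$. This proves (2) for the pairs $x\prec z$ with $t(x)\le-r/2$ and $t(z)\ge r/2$.

For any other pair $x\prec z$ we have $t(x)<t(z)$, and the interval $[t(x),t(z)]$ misses $[-r,-r/2]$ or $[r/2,r]$. Hence
$$q(t(z))-q(t(x))=\int_{t(x)}^{t(z)}(s^2-r^2)\,ds\ge q(r)-q(-r)+\frac{5r^3}{24}.$$
The bracket in the definition of $p$ is bounded on $M$. So (2) holds for all these pairs too if $\delta=\delta(a,b)$ is small enough.

Up to a constant, each $p$ is a linear combination of the components of $g$. The coefficient of $u^3$ is $1/3$ and the other coefficients are uniformly bounded. Lemma 2.1 completes the proof. □

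The following examples show that some restriction on $E$ is needed, and that the finite dimensionality of $M$ cannot be omitted.

**Example 3.1.** Let $K=\mathbb R^3_+$ and let $E$ consist of the vectors with at least two positive coordinates. Let $F$ take the values $\{(0,1,2)\}$, $\{(1,2,0)\}$ and $\{(2,0,1)\}$ at $x_1,x_2,x_3$. Then $x_1\prec x_2\prec x_3\prec x_1$. A convex set $D$ satisfying (1) would contain the mean of the three corresponding differences of $f$, which is $0$. Hence there is no convex representation.

**Example 3.2.** Let $K=\mathbb R^2_+$, $e=(1,1)$ and $E=e+K$. Let $M=[0,1]^{\mathbb N}\times\{0,1\}$, embedded in $\ell^2$. With $y_k(\tau)$ as in Theorem 3.2, put
$$F(x,i)=ie+\big(\{(0,0)\}\cup\{y_k(x_k):k\ge1\}\big).$$
Then $(x,0)\prec(z,1)$ if and only if $x_k\le z_k$ for all $k$. By (1), $f(\cdot,0)$ would be a continuous injection of the Hilbert cube into $\mathbb R^d$. Hence there is no representation.

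## 4. REPRESENTATION BY CONVEX CONES

The sets $D$ of Section 3 need not satisfy $D+D\subseteq D$, even when $\prec$ is transitive. In this section we give a condition under which a cone can be used, and determine its cost for Lipschitz problems. The first lemma turns finitely many scalar functions which describe $\prec$ only roughly into an exact conic representation.

**Lemma 4.1.** *Let $\prec$ be a relation on $M$ and let $w:M\to\mathbb R^N$ be a continuous injection. Let $u_1,\dots,u_L$ be continuous real functions on $M$ such that*

(i) *if $x\prec z$, then $\Delta u_j(x,z)\ge1$ for every $j$;*

(ii) *if $a\not\prec b$, then $\Delta u_j(a,b)\le3/2$ for some $j$.*

*Then $\prec$ has a conic representation with $N+1+L(2N+6)$ objectives. The cone can be taken closed if $\prec$ has a closed graph.*

*Proof.* By (i) the relation is irreflexive. Let $g$ consist of $w$, $|w|^2$ and, for each $j$, the functions
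$$u_j,\ u_j^2,\ u_j^3,\ u_j^4,\ u_j^5,\quad u_jw,\quad u_j^2w,\quad u_j|w|^2.$$
Let $a\not\prec b$ and choose $u=u_j$ as in (ii). If $\Delta u(a,b)\le0$, then $p=u^5$ satisfies (3). Otherwise define $r,h,t,v$ by (7), so that $0<r\le3/4$. For $0<\delta\le1$ put
$$p=t\big[(t^2-r^2)^2+\delta|rv-th|^2\big].$$
The bracket is nonnegative and vanishes exactly at $a$ and $b$. In particular, $\Delta p(a,b)=0$.

Let $x\prec z$, and put $s=t(x)$ and $s'=t(z)$. Then $s'\ge s+1$, and we must show that $p(z)>p(x)$.

If $s\le0\le s'$, then $p(x)\le0\le p(z)$. Suppose that both values are zero. Then $s\in\{-r,0\}$ and $s'\in\{0,r\}$. Since $r<1$, we must have $s=-r$ and $s'=r$. The bracket then vanishes at $x$ and $z$, so $(x,z)=(a,b)$, which is impossible.

For the other cases let $q(s)=s(s^2-r^2)^2$. We claim that $q(s')>q(s)$ for all real numbers $s\ge0$ and $s'\ge s+1$. For $s\ge r$ this holds because $q$ is strictly increasing on $[r,\infty)$. For $0\le s<r$ we have
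$$q(s')\ge(s'^2-r^2)^2\ge\big(2s+\tfrac7{16}\big)^2>s\ge q(s).$$
Since $q$ is odd, the claim also holds when $s+1\le s'\le0$. By compactness, $q(s')-q(s)$ has a positive lower bound over all pairs of these two kinds in $t(M)\times t(M)$. As $t|rv-th|^2$ is bounded on $M$, (3) follows if $\delta=\delta(a,b)$ is small enough.

Up to a constant, each $p$ is a linear combination of the components of $g$ with uniformly bounded coefficients. The coefficients of $u_1^5,\dots,u_L^5$ add up to $1$. Hence Lemma 2.1(b) applies. □

The condition in the next theorem is a strengthened form of transitivity. It holds for every improvement set contained in $\varepsilon e+K$.

**Theorem 4.1.** *Let* (A) *hold and let $\dim M<\infty$. Let $E$ be an improvement set such that $E+E\subseteq E+\varepsilon e$ for some $\varepsilon>0$. Then $\prec$ has a conic representation with finitely many objectives. The cone can be taken closed if $E$ is closed.*

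*Proof.* After multiplying the norm by a constant, we may assume that $e+y\in K$ whenever $\|y\|\le1$. Let $\rho(x,z)$ be the Hausdorff distance between $F(x)$ and $F(z)$. Then
$$F(z)\subseteq F(x)+K-\rho(x,z)e.\tag{8}$$
We use a function of Gerstewitz type (compare [10]),
$$\varphi(a,x)=\sup\{t\in\mathbb R:F(x)\subseteq F(a)+E+te\}.$$
The inclusion holds for all sufficiently negative $t$. It fails for $t\ge\operatorname{diam}F(M)$, since otherwise $E$ would meet $-K$ and hence contain $0$. Thus $\varphi$ is finite, and (8) gives
$$|\varphi(a,x)-\varphi(a',x')|\le\rho(a,a')+\rho(x,x').\tag{9}$$

Let $F(x)\le^l_EF(z)$. Then $\varphi(x,z)\ge0$. The assumption on $E$ and (9) give, for every $a\in M$,
$$\varphi(a,z)\ge\varphi(a,x)+\varepsilon\quad\text{and}\quad\varphi(a,z)\ge-\rho(a,x).\tag{10}$$
The first inequality shows that $F(z)\not\le^l_EF(x)$. So $x\prec z$ is equivalent to $F(x)\le^l_EF(z)$, and $\prec$ has a closed graph if $E$ is closed. Moreover, $a\not\prec b$ implies $\varphi(a,b)\le0$.

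By compactness there are $a_1,\dots,a_L\in M$ such that every $a\in M$ satisfies $\rho(a,a_j)\le\varepsilon/5$ for some $j$. Define the continuous functions
$$u_j(x)=\varepsilon^{-1}\max\{\varphi(a_j,x)+\varepsilon,\ -\rho(a_j,x)\}.\tag{11}$$
If $x\prec z$, then (10) gives $\varphi(a_j,z)\ge\varepsilon u_j(x)$, and so $\Delta u_j(x,z)\ge1$.

If $a\not\prec b$, choose $j$ with $\rho(a,a_j)\le\varepsilon/5$. Then $u_j(a)\ge-1/5$, and $u_j(b)\le6/5$ by (9). Thus $\Delta u_j(a,b)\le7/5$. The result follows from (F1) and Lemma 4.1. □

We now determine the number of objectives needed for Lipschitz problems. Let $\mathbb R^n$ and $\mathbb R^m$ carry the maximum norm, and let $M=[0,1]^n$, $K=\mathbb R^m_+$ and $e=(1,\dots,1)$. We denote by $\mathcal F(n,m)$ the class of maps from $M$ to the nonempty compact subsets of $[0,1]^m$ which are 1-Lipschitz for the Hausdorff metric.

**Theorem 4.2.** *Let $n\ge1$, $m\ge2$ and $\kappa=\min\{n,m-1\}$. There are $c_1,c_2,\varepsilon_0>0$, depending only on $n$ and $m$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and every improvement set $E$ with*
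$$\varepsilon e+\operatorname{int}K\subseteq E\subseteq\varepsilon e+K.$$

(a) *There is a single convex pointed cone $C\subseteq\mathbb R^d$, with $d\le c_2\varepsilon^{-\kappa}$, such that the dominance relation of every $F\in\mathcal F(n,m)$ has a representation with $D=C\setminus\{0\}$. The cone can be taken closed if $E$ is closed.*

(b) *There is $F\in\mathcal F(n,m)$ with the following property. If* (1) *holds for a map $f:M\to\mathbb R^d$, continuous or not, and a convex set $D$ with $D+D\subseteq D$, then $d\ge c_1\varepsilon^{-\kappa}$.*

*Proof.* (a) We give two families of functions which satisfy conditions (i) and (ii) of Lemma 4.1, with $7/5$ in place of $3/2$.

The first is (11), where $\{a_j\}$ is a fixed $\varepsilon/5$-net of $M$. It has $O(\varepsilon^{-n})$ members.

For the second, put
$$\sigma_y(x)=\min\{t:y+te\in F(x)+K\}=\min_{y'\in F(x)}\max_i\,(y'_i-y_i).$$
If $x\prec z$, then $\Delta\sigma_y(x,z)\ge\varepsilon$ for every $y$. If $a\not\prec b$, then some $y\in F(b)$ lies outside $F(a)+\varepsilon e+\operatorname{int}K$. For this point $\sigma_y(b)\le0$ and $\sigma_y(a)\ge-\varepsilon$, so $\Delta\sigma_y(a,b)\le\varepsilon$.

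The number $\Delta\sigma_y(a,b)$ is 2-Lipschitz in $y$, and it does not change when a multiple of $e$ is added to $y$. We may therefore take the functions $\sigma_y/\varepsilon$, with $y$ in a fixed $\varepsilon/5$-net of $[-1,1]^{m-1}\times\{0\}$. This family has $O(\varepsilon^{-(m-1)})$ members.

Let $u_1,\dots,u_L$ be the smaller family, so that $L=O(\varepsilon^{-\kappa})$. These functions are jointly continuous in $x$ and $F$, where $\mathcal F(n,m)$ has the uniform metric. By the Arzelà-Ascoli theorem $\mathcal F(n,m)$ is compact. It is therefore the image of the Cantor set $T$ under a continuous map $c\mapsto F_c$. We regard the $u_j$ as continuous functions on $M\times T\subseteq\mathbb R^{n+1}$.

On $M\times T$, let $(x,c)$ precede $(z,c')$ if one of the following holds:

- $c=c'$ and $F_c(x)\le^l_EF_c(z)$;
- $u_j(z,c')-u_j(x,c)\ge3/2$ for every $j$.

This relation satisfies (i) and (ii) of Lemma 4.1, and its graph is closed if $E$ is closed. Since $7/5<3/2$, its restriction to $M\times\{c\}$ is the dominance relation of $F_c$. Lemma 4.1 gives a conic representation $(f,C\setminus\{0\})$ with $n+2+L(2n+8)$ objectives. Then $(f(\cdot,c),C\setminus\{0\})$ is the required representation for $F_c$.

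(b) Let $\varepsilon\le1/16$ and $N=\lfloor c_3\varepsilon^{-\kappa}\rfloor$. If $c_3=c_3(n,m)>0$ is small enough, we can choose

- $3N$ points $a_i,b_i,s_i\in M$, $1\le i\le N$, at mutual distances at least $8\varepsilon$;
- $N$ points $y_i\in[1/4,3/4]^m$ with coordinate sum $m/2$, at mutual distances at least $5m\varepsilon$.

For $j\ne i$, some coordinate of $y_j-y_i$ is then at least $5\varepsilon$. Let $(\theta_{ik})$ be the matrix from (F3), and prescribe
$$h_i(s_k)=2\varepsilon\theta_{ik},\qquad h_i(a_i)=\varepsilon/2,\qquad h_i(b_i)=0,$$
$$h_i(a_j)=-4\varepsilon,\qquad h_i(b_j)=4\varepsilon\qquad(j\ne i).$$
These data are 1-Lipschitz, so they extend to 1-Lipschitz functions $h_i:M\to[-4\varepsilon,4\varepsilon]$. The map
$$F(x)=\{y_i+h_i(x)e:1\le i\le N\}$$
belongs to $\mathcal F(n,m)$.

If $\Delta h_j(x,z)>\varepsilon$ for all $j$, then $x\prec z$. Also, the point $y_i\in F(b_i)$ does not lie in $F(a_i)+K$. Hence
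$$a_i\prec s_k\ \text{ if }\theta_{ik}=1,\qquad s_k\prec b_i\ \text{ if }\theta_{ik}=-1,\qquad F(a_i)\not\le^l_KF(b_i).\tag{12}$$

Let $f$ and $D$ be as in (b). The convex sets $f(a_i)+D$ and $f(b_i)-D$ are disjoint, since otherwise $f(b_i)-f(a_i)\in D+D\subseteq D$ and $a_i\prec b_i$. By (12), the first set contains the points $f(s_k)$ with $\theta_{ik}=1$, and the second contains those with $\theta_{ik}=-1$.

These two finite sets thus have disjoint convex hulls. So there is an affine function $\ell_i$ on $\mathbb R^d$ with
$$\theta_{ik}\,\ell_i(f(s_k))>0\quad\text{for all }k.$$
The matrix $(\ell_i(f(s_k)))$ has rank at most $d+1$. By (F3) we get $d\ge c_0N-1$, which proves (b) for small $\varepsilon$. □

**Remark 4.1.** By Theorem 3.1, every problem in Theorem 4.2 has a convex representation with $2n+3$ objectives, independently of $m$ and $\varepsilon$. The relation $\prec$ is transitive in these problems. The growth in (b) comes from requiring the ordering to be transitive on all of $\mathbb R^d$.

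The last example shows that Theorem 4.1 fails for $\varepsilon=0$.

**Example 4.1.** For each $N$, carry out the construction in Theorem 4.2(b) with $m=2$ and a sufficiently small $\varepsilon$. Multiply the $3N$ sets $F(a_i),F(b_i),F(s_i)$ by $1/N$, and list all the resulting sets as $A_1,A_2,\dots$. They converge to $\{0\}$. Define a new map $F$ on $[0,1]$ by $F(0)=\{0\}$ and $F(1/k)=A_k$, with the Minkowski interpolation $(1-t)A_k+tA_{k+1}$ in between. This map is continuous and has finite values.

Let $\prec$ be defined by $K$, $K\setminus\{0\}$ or $\operatorname{int}K$, where $K=\mathbb R^2_+$. In each case the pattern (12) occurs for every $N$. Hence no convex set $D$ with $D+D\subseteq D$ satisfies (1) in any finite dimension. By Theorem 3.3, each of these relations nevertheless has a convex representation with seven objectives.

## 5. CONCLUSION

We have studied continuous compact-valued set problems on compact feasible sets of dimension $n$. For improvement sets strongly separated from the origin, their dominance relations are those of vector problems with a convex improvement set, and the optimal number of objectives is $4n+3$. The same vector framework contains $l$-minimality, with $4n+7$ objectives. When $E+E\subseteq E+\varepsilon e$ for some $\varepsilon>0$, a convex cone can be used instead, and for the Lipschitz class of Section 4 we found the exact order of its dimension.

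Some constants remain undetermined. For feasible sets in $\mathbb R^n$, the optimal number in Theorem 3.1 lies between $2n+1$ and $2n+3$. The improvement set in Theorem 3.2 is not closed, and we do not know whether fewer than $4n+3$ objectives suffice for closed improvement sets when $n\ge1$. Our constructions also need not preserve convexity of $F$, and it would be useful to know how many objectives this additional requirement demands.
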